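\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,times}
\usepackage[ruled]{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\alg}{\mathrm{ALG}}
\newcommand{\off}{\mathrm{OFF}}

\begin{document}

\title{Online Packet Scheduling under Adversarial Jamming\\ with Deferred Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study deterministic online scheduling of packets with finitely many different lengths, when an adversary controls both arrivals and jamming errors. Earlier algorithms for this problem need to learn of each error at the moment it occurs. If the outcome of a transmission is reported only at its end (deferred feedback), then without speed-up the relative throughput is known to be $0$.

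We show that a constant speed-up removes this obstacle. With deferred feedback and speed-up $4.383$, a simple algorithm has relative throughput $1$, for every finite set of lengths and any number of parallel links sharing a queue. The constant is nearly optimal: for every speed-up below $4.079$ there are lengths for which no deterministic algorithm achieves this. For a single link we prove that positive relative throughput first becomes possible at speed-up exactly $2$, and we determine its optimal value at that speed-up for every set of at least two lengths. Finally, in any multi-hop network, speed-up $2+\sqrt5\approx4.236$ suffices to come within a factor $1-\varepsilon$ of all offline schedules that respect a given buffer bound.
\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
A sender usually finds out that a packet was corrupted only after sending all of it, when the checksum fails. Fern\'andez Anta et al.~\cite{AGKWZ}, who introduced packet scheduling under unrestricted jamming, called this mechanism \emph{deferred feedback}. They showed that it gives relative throughput $0$, even for a single packet length. They therefore turned to \emph{instantaneous feedback}, where the sender notices an error at once and abandons the transmission. Later work kept this assumption~\cite{JKL,BJSV}, so its guarantees do not cover links that use ordinary acknowledgements.

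\paragraph{Our Approach.}
Jurdzinski, Kowalski and Lorys~\cite{JKL} showed that, for pairwise divisible lengths, a faster link makes up for not knowing the future. We ask whether speed also makes up for late feedback, and how much of it is needed. The difficulty is that a failed transmission hides the position of the error. By the time the sender hears of the failure, the link may have been clean for a long time, and an offline schedule may be halfway through a long packet. Restarting from short packets, as the algorithms of~\cite{JKL,BJSV} do, risks missing that opportunity. Insisting on long packets lets the adversary jam them all.

\paragraph{Our Contribution.}
All results concern deterministic algorithms with deferred feedback and a finite set of lengths $\ell_1<\dots<\ell_k$.

Our main result (Theorem~\ref{th:main}) is an algorithm that, with speed-up $4.383$ on $m$ parallel links sharing a queue, is never more than $10mk\ell_k$ behind any offline schedule in the total length of delivered packets. It stores one number per link and does not need to know the lengths in advance. Conversely, for every speed-up below $\psi^5=4.079\ldots$, where $\psi^3=\psi+1$, some set of lengths forces relative throughput below $1$ on a single link (Theorem~\ref{th:lower}). Speed-up $4$ suffices with instantaneous feedback~\cite{BJSV}, so deferred feedback needs strictly more speed. We do not determine the exact threshold.

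We then settle the low end of the range for a single link (Section~\ref{sec:two}). The relative throughput is $0$ for every speed-up below $2$. At speed-up $2$, for $k\ge2$, its optimal value is given by an explicit formula and lies in $(2/5,2/3)$. The table compares the two models on one link; here $\rho_{i,j}=\ell_i/\ell_j$.

\begin{center}\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{l|c|c}
 & instantaneous~\cite{AGKWZ,JKL,BJSV} & deferred (this paper)\\ \hline
least speed-up $s\ge1$ with positive throughput & $1$ & $2$\\
optimal throughput at that speed-up &
$\min_{j<i}\frac{\lfloor\rho_{i,j}\rfloor}{\lfloor\rho_{i,j}\rfloor+\rho_{i,j}}$ &
$\min_{j<i}\frac{\lfloor2\rho_{i,j}\rfloor-1}{\lfloor2\rho_{i,j}\rfloor-1+\rho_{i,j}}$\\
speed-up for throughput $1$, all length sets & in $[2.618,\,4]$ & in $[4.079,\,4.383]$
\end{tabular}
\end{center}

Finally, we treat multi-hop networks in which every link is jammed separately (Theorem~\ref{th:net}). Here the offline schedule may hold at most a given number of packets, and each link sees the queue sizes at its two ends. For every $\varepsilon>0$, speed-up $2+\sqrt5$ gives a $1-\varepsilon$ fraction of the offline throughput. The lower bound $\psi^5$ applies to this setting too, so this speed-up is within $4\%$ of the best possible.

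\paragraph{Previous and related work.}
With instantaneous feedback and no speed-up, the optimal relative throughput was found in~\cite{AGKWZ} for two lengths and in~\cite{JKL} for any number of lengths. The latter paper also obtained relative throughput $1$ with speed-up $2$ for divisible lengths. B\"ohm, Je\.z, Sgall and Vesel\'y~\cite{BJSV} proved that for arbitrary lengths speed-up $4$ is sufficient and $(3+\sqrt5)/2$ is necessary.

For parallel machines, speed-up $7/2$ was claimed to suffice in~\cite{AGKZ}, but~\cite{BJSV} shows that the proof is incorrect. Zavou and Fern\'andez Anta~\cite{ZA} use speed-up $1+\ell_k/\ell_1$ in a distributed model. An algorithm may ignore early feedback, so Theorem~\ref{th:main} also gives a constant speed-up for parallel links with instantaneous feedback and a central sender.

Several ingredients come from earlier work. Limiting the next packet by the amount recently sent is the idea of the algorithms Prudent~\cite{JKL} and PrudentGreedy~\cite{BJSV}. Our backward construction of prices is inspired by the critical times of~\cite{BJSV}, whose lower bound also combines very short packets with a hierarchy of long ones. The recurrence in Lemma~\ref{lem:trap} is the standard one from lower bounds on doubling strategies (see~\cite{CK}). Algorithm~\ref{alg:batch} changes packet lengths rarely, as MGreedy~\cite{JKL} does. The routing rule in Section~\ref{sec:net} is back-pressure~\cite{TE}, in the threshold form that Awerbuch, Brinkmann and Scheideler~\cite{ABS} analysed against schedules with bounded buffers.

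\section{Model}

A sender with an unbounded queue is connected to a receiver by one link, or by $m$ parallel links where this is stated. Packet lengths belong to a fixed set $0<\ell_1<\dots<\ell_k$. A link carries one packet at a time, and a packet uses one link at a time. A packet is \emph{available} if it has arrived, has not been delivered and is not being transmitted. For a multiset $P$ of lengths, $|P|$ is the sum of its elements and $P_{\ge c}$ consists of its elements that are at least $c$.

\paragraph{Arrivals and jamming errors.}
The adversary chooses the arrivals and, for each link, a set of error instants. Both are finite in every bounded interval. A transmission occupying $[a,b]$ fails if and only if its link has an error in $(a,b)$. A failed packet stays in the queue. At any one instant, transmissions end first, then packets arrive, and then new transmissions start.

\paragraph{Deferred feedback.}
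A transmission cannot be interrupted. At its end the sender learns whether it succeeded, and it learns nothing else about the errors.

\paragraph{Speed-up and relative throughput.}
An online algorithm $\alg$ with speed-up $s\ge1$ sends a packet of length $x$ in time $x/s$. An offline schedule $\off$ knows all arrivals and errors and needs time $x$. We may assume that all its transmissions succeed. Let $L_X(t)$ be the total length delivered by $X$ up to time $t$. The \emph{relative throughput} of $\alg$ is the infimum of
\[
\liminf_{t\to\infty}L_\alg(t)/L_\off(t)
\]
over all arrivals, errors and schedules $\off$ with unbounded $L_\off$. It is at most $1$, since in some instances $\off$ delivers every packet promptly. Our impossibility results hold with $\limsup$ as well.

\section{Packet scheduling with relative throughput 1}\label{sec:main}

Let $\theta=0.5436\ldots$ be the real root of $\theta^3+\theta^2+\theta=1$, and let
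\[
s_0=\frac{2}{1-\theta}=4.3829\ldots
\]
On each link our algorithm keeps a number $G$, which is essentially the amount it has sent since the last error. It assumes that this error came at the very beginning of the last failed transmission. It then sends the longest packet of length at most $\theta G$. In particular, a failure makes it step down only by the factor $\theta$, if a suitable packet is available.

\begin{algorithm}[h]
\caption{Window (run on each link)}\label{alg:window}
\begin{algorithmic}[1]
\State $G\gets0$
\Loop
\State wait until some packet is available
\State $G\gets\max\{G,\ (\text{shortest available length})/\theta\}$\label{line:raise}
\State transmit a packet of the largest available length $x\le\theta G$
\State \textbf{if} it succeeds \textbf{then} $G\gets G+x$ \textbf{else} $G\gets x$
\EndLoop
\end{algorithmic}
\end{algorithm}

\paragraph{Performance analysis of algorithm Window.}
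We give each length a price, which varies over time and never exceeds the length. A potential function shows that Window keeps up with $\off$ when packets are counted by price. A price changes only when no packet of that length is available, and this lets us pass from prices back to lengths.

Put $\kappa=\theta/(1-\theta)$ and $\gamma=\theta^2/(1-\theta^2)$, so that $\gamma\le\kappa$. Direct calculation gives
\begin{equation}\label{eq:id}
\frac{1+\kappa}{s_0}=\frac12,\qquad
\theta(1+\kappa)=\theta+\gamma(1+\theta)=\kappa,\qquad
\frac{1+\theta}{2(1+\gamma)}=\theta .
\end{equation}
The last identity is the equation defining $\theta$.

Fix a speed-up $s\ge s_0$, an instance on $m$ links, a schedule $\off$ and a time $t$. Let $t_0\in[0,t]$ be the earliest time such that Window keeps all links busy throughout $[t_0,t)$. A packet is \emph{old} if it arrives before $t_0$. If $t_0>0$, then some link is idle just before $t_0$, so all but at most $m$ old packets are delivered before $t_0$.

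A \emph{slot} is a transmission of Window contained in $[t_0,t]$. Number the slots of all links $1,\dots,N$ in the order in which they are started. The slots of one link follow each other without gaps. They cover $[t_0,t]$ except for an initial and a final piece, each of duration at most $\ell_k/s_0$. A packet of $\off$ is \emph{counted} if it is not old and its transmission lies within the union of the slots of its link. The packets delivered by $\off$ up to $t$ that are neither old nor counted overlap the uncovered pieces. Their total length is thus at most $2m(1+1/s_0)\ell_k\le3m\ell_k$.

Let slot $n$ occupy $[a_n,b_n]$ and carry length $x_n$. Put $A_n=\{x_n\}$ if it succeeds and $A_n=\emptyset$ otherwise. Let $D_n$ be the multiset of lengths of the counted packets that finish on the same link in $(a_n,b_n]$. We have shown that
\begin{equation}\label{eq:reduce}
L_\off(t)-L_{\rm Window}(t)\le\sum_{n=1}^N\bigl(|D_n|-|A_n|\bigr)+4m\ell_k .
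\end{equation}

Let $G_n=\min\{G,s_0\ell_k\}$, where $G$ is the value used to choose $x_n$. Since $\theta s_0>1$, the length $x_n$ is the largest available length not exceeding $\theta G_n$. Let $R_n$ be $s_0$ times the elapsed transmission time of the counted packet in progress on that link at $a_n$, or $0$ if there is none. Define
\[
K_n=(R_n+\kappa G_n)/s_0 .
\]
Define $G_n'$, $R_n'$ and $K_n'$ in the same way at time $b_n$, just after $G$ is updated with the outcome. Then $G_n'\le G_n+x_n$ after a success, and $G_n'=x_n$ after a failure. Moreover,
\begin{equation}\label{eq:R}
s_0|D_n|+R_n'\le R_n+x_n\qquad\text{and}\qquad R_n\le G_n .
\end{equation}
The first inequality holds because the slot lasts at most $x_n/s_0$. For the second, note that $R_n=0$ in the first slot of a link, and that always $R_n'\le R_n+x_n$. After a failure $R_n'\le x_n$, because a packet of $\off$ cannot cross the error. Hence $R_n\le G$ by induction, and clearly $R_n\le s_0\ell_k$. By (\ref{eq:id}) and (\ref{eq:R}),
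\[
K_n\le G_n/2\le K^*:=s_0\ell_k/2 .
\]

The next definition bounds what $\off$ could still send while Window suffers a run of failures. A multiset $P$ of lengths is \emph{$K$-light} if
\[
|P_{\ge c}|+\gamma c\le K\qquad\text{for every real $c>0$ with }P_{\ge c}\ne\emptyset .
\]
The empty multiset is $K$-light. If $K\ge0$ and $P$ is $K$-light, then $|P|\le K$ and every element of $P$ is at most $K/(1+\gamma)$.

\begin{lemma}\label{lem:light}
Let $P$ be $K_n'$-light, and let $Q$ be the multiset union of $P$ and $D_n$. If slot $n$ fails, then $Q$ is $K_n$-light. If it succeeds, then $Q$ is $(K_n+x_n/2)$-light.
\end{lemma}

\begin{proof}
We drop the index $n$. Suppose that $Q_{\ge c}\neq\emptyset$. If $P_{\ge c}\ne\emptyset$, then (\ref{eq:R}) gives
\[
|Q_{\ge c}|+\gamma c\le K'+|D|\le(R+x+\kappa G')/s_0 .
\]
Otherwise $c\le|D|\le(R+x)/s_0\le(G+x)/s_0$, and so
\[
|Q_{\ge c}|+\gamma c\le\bigl(R+x+\gamma(G+x)\bigr)/s_0 .
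\]
After a failure $G'=x\le\theta G$, and by (\ref{eq:id}) both bounds are at most $(R+\kappa G)/s_0=K$. After a success both are at most $(R+x+\kappa(G+x))/s_0=K+x/2$.
\end{proof}

We now define price vectors $y^n=(y^n_1,\dots,y^n_k)$, going backwards in time. We write $y^n(P)$ for the total price of a multiset $P$. Start with $y^{N+1}_j=\ell_j$. For $n=N,\dots,1$, and for $j=1,\dots,k$ in this order, proceed as follows.
\begin{itemize}
\item If length $\ell_j$ is available when $x_n$ is chosen, put $y^n_j=y^{n+1}_j$.
\item Otherwise let $y^n_j$ be the maximum of $y^n(P)$ over all multisets $P$ of lengths smaller than $\ell_j$ with $|P|\le\ell_j$, including the empty one.
\end{itemize}
Induction in the order of the construction shows that
\begin{equation}\label{eq:price}
0\le y^n_j\le y^{n+1}_j\le\ell_j,\qquad\text{and}\qquad y^n(P)\le y^n_j\ \text{ whenever }|P|\le\ell_j .
\end{equation}
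Indeed, a multiset $P\neq\{\ell_j\}$ with $|P|\le\ell_j$ contains only smaller lengths, so $y^n(P)\le y^{n+1}(P)\le y^{n+1}_j$. This gives both claims in both cases.

The potential is
\[
\Phi_n(K)=\max\{y^n(P): P\text{ is $K$-light}\}.
\]
This maximum is attained by a multiset that uses only lengths available when $x_n$ is chosen (with arbitrary multiplicities). To see this, repeatedly replace an unavailable length by the multiset that defines its price. This preserves the total price and increases neither $|P_{\ge c}|$ nor the largest element.

\begin{lemma}\label{lem:step}
For every slot $n$ we have $y^n(D_n)+\Phi_n(K_n')\le y^n(A_n)+\Phi_n(K_n)$.
\end{lemma}

\begin{proof}
For a failed slot this follows from Lemma~\ref{lem:light}. For a successful slot, that lemma bounds the left-hand side by $y^n(Q)$, for some $(K_n+x_n/2)$-light multiset $Q$ of available lengths. By (\ref{eq:id}), every element of $Q$ is at most
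\[
\frac{G_n+x_n}{2(1+\gamma)}\le\frac{(1+\theta)G_n}{2(1+\gamma)}=\theta G_n .
\]
By the choice of $x_n$, every element of $Q$ is therefore at most $x_n$.

List $Q$ in non-increasing order. Let $Q^1$ be the longest prefix with $|Q^1|\le x_n$, and let $Q^2$ be the rest. By (\ref{eq:price}), $y^n(Q^1)\le y^n(A_n)$. It remains to show that $Q^2$ is $K_n$-light, and we may assume that it is non-empty. Let $p$ be its largest element. Then $|Q^1|\ge p$ and $|Q^1|+p>x_n$, so $|Q^1|>x_n/2$. For $0<c\le p$ we get
\[
|Q^2_{\ge c}|+\gamma c=|Q_{\ge c}|+\gamma c-|Q^1|\le K_n .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:sum}
$\sum_{n=1}^N\bigl(y^n(D_n)-y^n(A_n)\bigr)\le m(k+1)K^*$.
\end{lemma}

\begin{proof}
Let $n<p$ be consecutive slots of one link. We claim that
\begin{equation}\label{eq:drift}
\Phi_p(K_p)-\Phi_n(K_n')\le K^*\sum_{j=1}^k\frac{y^p_j-y^n_j}{\ell_j}.
\end{equation}
If line~\ref{line:raise} does not change $G$ between these slots, then $K_p=K_n'$. A $K_p$-light multiset has at most $K^*/\ell_j$ copies of $\ell_j$, which gives (\ref{eq:drift}). If line~\ref{line:raise} raises $G$, then the shortest available length is $\theta G_p$. Elements of a $K_p$-light multiset are at most $G_p/(2(1+\gamma))<\theta G_p$. So $\Phi_p(K_p)=0$, and (\ref{eq:drift}) holds again.

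Now add up Lemma~\ref{lem:step} over the slots of one link. The first potential is at most $K^*$ and the last is non-negative. The right-hand sides of (\ref{eq:drift}) add up to at most $kK^*$, by (\ref{eq:price}).
\end{proof}

\begin{theorem}\label{th:main}
With deferred feedback and speed-up $s\ge s_0=4.3829\ldots$ on $m$ parallel links, algorithm Window satisfies
\[
L_{\rm Window}(t)\ge L_\off(t)-10mk\ell_k
\]
for all arrivals and errors, every offline schedule and every time $t$. Hence its relative throughput is $1$.
\end{theorem}

\begin{proof}
Let $E^p_j$ be the number of copies of $\ell_j$ in $D_1,\dots,D_p$ minus their number in $A_1,\dots,A_p$. Since $\ell_j-y^n_j=\sum_{p=n}^N(y^{p+1}_j-y^p_j)$, we have
\[
\sum_n\bigl(|D_n|-|A_n|\bigr)=\sum_n\bigl(y^n(D_n)-y^n(A_n)\bigr)+\sum_{j=1}^k\sum_{p=1}^N(y^{p+1}_j-y^p_j)E^p_j .
\]
Suppose that $y^{p+1}_j>y^p_j$. Then no $\ell_j$-packet is available when $x_p$ is chosen. So, with at most $m$ exceptions, all $\ell_j$-packets that arrived in $[t_0,a_p]$ were delivered in slots before $p$. The packets of $D_1,\dots,D_p$ that arrived after $a_p$ are sent by $\off$ within $[a_p,a_p+\ell_k/s_0]$. Therefore $E^p_j\le m+m\ell_k/(s_0\ell_j)$.

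The increments of $y_j$ add up to at most $\ell_j$, so the double sum is at most $mk\ell_k(1+1/s_0)$. By (\ref{eq:reduce}) and Lemma~\ref{lem:sum},
\[
L_\off(t)-L_{\rm Window}(t)\le\bigl(4+2.2(k+1)+1.3k\bigr)m\ell_k\le10mk\ell_k .\qedhere
\]
\end{proof}

\subsection{A lower bound on the speed-up}

Let $\psi=1.3247\ldots$ be the real root of $\psi^3=\psi+1$. It also satisfies $\psi^5=\psi^4+1$. Thus
\[
1-\psi^{-3}=\psi^{-2}\qquad\text{and}\qquad1-\psi^{-1}=\psi^{-5}.
\]
Call the time since the latest error the \emph{age}. The adversary will force each transmission of a long packet to last at least $1/\psi$ times the age at its start, and will jam all such transmissions near their start. They then waste a $1/\psi$ fraction of the time. The remaining fraction $\psi^{-5}$ is too small to keep up with an offline schedule that sends very short packets.

Fix $1\le s<\psi^5$. Choose $\varepsilon>0$ with $s_1:=(1+\varepsilon)s<\psi^5$, and put
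\[
\delta=\frac1{s_1}-\frac1{\psi^5},\qquad
\Lambda=2s_1^{\lceil1/\delta\rceil},\qquad
H=\frac{2s+2}{1-s\psi^{-5}},\qquad
\sigma=\frac1{(s+1)(sH+2)} .
\]
There is one \emph{short} length $\sigma$. The \emph{long} lengths are the powers of $1+\varepsilon$ in $[1,\Lambda]$. A long transmission of the online algorithm lasts at least $1/s>\sigma$.

For the analysis we give each length a \emph{value}. The short length has value $\sigma$. The values of the long lengths are chosen in increasing order of length. Each exceeds by $1$ the largest total value of a multiset $P$ of smaller lengths with $|P|\le s(H+\Lambda)$.

Fix a deterministic algorithm $\alg$. The adversary works in rounds separated by errors, so every successful transmission lies within one round. Time is measured from the beginning of the current round, which starts in normal mode.
\begin{description}
\item[Normal mode.] Suppose that $\alg$ starts a long transmission of duration $d$ at age $g$. If $d\ge g/\psi$, the adversary puts an error $\sigma$ time units after its start. Otherwise it switches to trap mode. In normal mode the round ends as soon as the age reaches $1$ or the time reaches $H$. An error not yet placed is then replaced by the error that closes the round.
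\item[Trap mode.] There are no errors until the round ends. Let $h$ be the largest duration of a transmission completed so far in this mode. The round ends at the first moment when $h$ is defined and the age is at least $s_1h$.
\end{description}

\begin{lemma}\label{lem:trap}
A round that enters trap mode ends at age at most $\Lambda$.
\end{lemma}

\begin{proof}
Let $h_1<h_2<\dots$ be the successive values of $h$, and let $g_i$ be the age at which $h_i$ is reached. The first transmission starts at an age $g<1$ and has $h_1<g/\psi$. Hence $h_1<1$, $g_1<2$ and $h_1/g_1<1/(1+\psi)=\psi^{-3}$. If $h_{i+1}$ exists, then
\[
g_i+h_{i+1}\le g_{i+1}\le s_1h_i ,
\]
where the second inequality holds because the round did not end earlier.

Put $u_i=h_i/g_i$. If $u_i\le\psi^{-3}$, then $u_i(1-u_i)\le\psi^{-5}$, because $\psi^{-3}<1/2$. Consequently
\[
u_{i+1}\le1-\frac{g_i}{g_{i+1}}\le1-\frac1{s_1u_i}\le u_i-\frac{\delta}{u_i}\le u_i-\delta .
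\]
All $u_i$ are positive, so $h$ takes some number $r\le\lceil1/\delta\rceil$ of values. Since $h_{i+1}\le g_{i+1}\le s_1h_i$, the final age $\max\{g_r,s_1h_r\}$ is at most $\max\{2,s_1^r\}\le\Lambda$.
\end{proof}

Every round therefore lasts at most $H+\Lambda$. It also lasts at least $1$.

\begin{lemma}\label{lem:round}
In every round, an offline schedule with enough packets of each length can deliver a total value that exceeds the value delivered by $\alg$ by at least $1$.
\end{lemma}

\begin{proof}
Suppose first that the round ends in trap mode. All packets delivered by $\alg$ in the round have length at most $sh$, and $sh\ge1$. By Lemma~\ref{lem:trap}, $s_1h\le\Lambda$, so the interval $(sh,s_1h]$ contains a long length. A packet of this length fits between the last two errors, and the choice of values gives the claim.

If the round ends in normal mode, then $\alg$ delivers only short packets. If the age reached $1$, then $\off$ sends a packet of length $1$, and the claim follows in the same way.

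In the remaining case the errors occur at times $0=t_0<t_1<\dots<t_n<t_{n+1}=H$, with all gaps smaller than $1$. For $1\le i\le n$, the error $t_i$ hits a long transmission of duration at least $(t_i-t_{i-1}-\sigma)/\psi$. These transmissions are distinct, and the first $n-1$ of them lie inside the round. So $n\le sH+1$, and since $t_{n-1}>H-2$, they waste at least $H/\psi-2-n\sigma$ time units of the round. Hence $\alg$ delivers value at most $s(\psi^{-5}H+2+n\sigma)$.

By filling the gaps with short packets, $\off$ delivers value at least $H-(n+1)\sigma$. The difference is at least
\[
(1-s\psi^{-5})H-2s-(s+1)(n+1)\sigma\ge1 .\qedhere
\]
\end{proof}

\begin{theorem}\label{th:lower}
For every speed-up $1\le s<\psi^5=4.0795\ldots$ there are a finite set of lengths and a constant $\eta>0$ such that every deterministic algorithm with deferred feedback has relative throughput at most $1-\eta$ on one link. This holds even against offline schedules whose queue size is bounded by a constant depending only on $s$.
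\end{theorem}

\begin{proof}
Initially the adversary injects $\lfloor(H+\Lambda)/\ell\rfloor$ packets of each length $\ell$. At the beginning of each later round it injects a copy of every packet that $\off$ sent in the previous round. Thus $\off$ can always follow Lemma~\ref{lem:round}, and the total length of its queue is bounded by a constant $C$.

After $r$ rounds the queue of $\alg$ has value at least $r$. Its total length is then at least $\lambda r$, where $\lambda>0$ is the smallest ratio of a length to its value. So $L_\alg\le L_\off+C-\lambda r$, while $\lambda r\le L_\off\le r(H+\Lambda)$. Both throughputs change by a bounded amount within a round. The theorem follows with $\eta=\lambda/(H+\Lambda)$.
\end{proof}

\section{A scenario with speed-up at most 2}\label{sec:two}

In this section there is one link. We first extend the impossibility result of~\cite{AGKWZ} from speed-up $1$ to all speed-ups below $2$.

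\begin{proposition}
For $1\le s<2$ and any set of lengths, every deterministic algorithm with deferred feedback has relative throughput $0$.
\end{proposition}

\begin{proof}
Use one length, scaled to $1$, and choose $\eta>0$ with $1+\eta<2/s$. Note that $\eta<1/s$. Each round begins with an error and one arrival. If $\alg$ starts nothing during the first time unit, then $\off$ sends the packet in that time and the round ends.

Otherwise let $a$ be the first start. The adversary puts an error at $a+\eta$ and ends the round at $a+\eta+1$, and $\off$ sends the packet in between. Any later transmission of $\alg$ started in this round lasts until at least $a+2/s$, so it fails as well.
\end{proof}

Now let $s=2$ and $k\ge2$. Put $\nu_{i,j}=\lfloor2\rho_{i,j}\rfloor-1$ and $\mu=\max_{j<i}\rho_{i,j}/\nu_{i,j}$. If the sender transmits $\ell_j$-packets back to back, then every time interval of duration $\ell_i\ge\ell_j$ contains at least $\nu_{i,j}\ge1$ whole transmissions. Algorithm~\ref{alg:batch} therefore prefers short packets and rarely changes their length. Whenever it selects a length in batch $b$, it holds at least $b$ such packets, so it never runs out of them within the batch.

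\begin{algorithm}[h]
\caption{Batch}\label{alg:batch}
\begin{algorithmic}[1]
\For{$b=1,2,\dots$}
\State wait until the queue holds at least $b$ packets of some length; $x\gets\infty$
\While{fewer than $b$ packets have been delivered in this batch}
\State $x\gets\min\bigl(\{x\}\cup\{\ell_i:\text{the queue holds at least $b$ packets of length }\ell_i\}\bigr)$
\State transmit a packet of length $x$
\EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Performance analysis of algorithm Batch.}
The next two lemmas give matching bounds.

\begin{lemma}\label{lem:batch}
With speed-up $2$, algorithm Batch has relative throughput at least $1/(1+\mu)$.
\end{lemma}

\begin{proof}
Fix $t$. Let $L=L_{\rm Batch}(t)$, and let $b$ be the number of the current batch. Then $L\ge\ell_1b(b-1)/2$, and the transmitted length has changed at most $kb$ times.

Let $u_i\in[0,t]$ be the earliest time such that the queue holds at least $b$ packets of length $\ell_i$ throughout $(u_i,t]$. The number of $\ell_i$-packets that $\off$ starts before $u_i$ exceeds the number that Batch delivers up to $u_i$ by at most $b$. Call these packets \emph{early}. The $\ell_i$-packets that $\off$ starts in $[u_i,u_i+\ell_k)$ have total length at most $2\ell_k$.

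Consider any other $\ell_i$-packet delivered by $\off$ up to $t$, sent in an interval $I$. After $u_i$, Batch never waits and starts only packets of length at most $\ell_i$. Except for at most $kb$ packets of $\off$ in total, all transmissions of Batch overlapping $I$ have one length $\ell_j\le\ell_i$. At least $\nu_{i,j}$ of them lie inside $I$ and therefore succeed.

If $j=i$, then Batch delivers an $\ell_i$-packet within $I$, and thus after $u_i$. Hence the early packets and the packets with $j=i$ together have total length at most $L+kb\ell_k$. If $j<i$, then Batch delivers total length at least $\ell_i/\mu$ within $I$. These packets of $\off$ thus have total length at most $\mu L$. Altogether,
\[
L_\off(t)\le(1+\mu)L+(2b+2)k\ell_k=(1+\mu)L+O(\sqrt L+1).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:twoupper}
With speed-up $2$ and deferred feedback, every deterministic algorithm has relative throughput at most $1/(1+\mu)$.
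\end{lemma}

\begin{proof}
Use only the two lengths that attain $\mu$, scaled to $1$ (short) and $\rho$ (long), and let $\nu=\lfloor2\rho\rfloor-1$. Choose $0<\eta<1/4$ so small that $\rho-2\eta\ge1$, $\lfloor\rho+2\eta\rfloor=\lfloor\rho\rfloor$ and $\lfloor2\rho+2\eta\rfloor=\lfloor2\rho\rfloor$. One short packet arrives at time $0$.

Each round begins with an error and the arrival of a long packet. If $\alg$ starts nothing during the first $\rho$ time units, then $\off$ sends the long packet and the round ends. Otherwise the adversary marks transmissions $X_0,X_1,\dots$, where $X_0$ is the first one started in the round. Each marked transmission receives one error, by default $\eta$ after its start.

Suppose that $X_h$ starts at time $a$. The adversary simulates $\alg$ up to time $a+\eta+\rho$, assuming that $X_h$ fails, that there are no later errors, and that nothing arrives after $a+\eta$. If $\alg$ would deliver a long packet by then, the first such transmission becomes $X_{h+1}$. If not, $\off$ sends the long packet in $[a+\eta,a+\eta+\rho]$ and the round ends.

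One more rule keeps $\off$ working if the round never ends. When $X_{2h+1}$ is marked, for $h\ge1$, the error of $X_{2h}$ is placed $\eta$ before its end instead. With deferred feedback $\alg$ cannot detect this change. The errors of $X_{2h-1}$ and $X_{2h}$ are then at least $\rho-2\eta\ge1$ apart, and $\off$ sends a short packet between them. A new short packet arrives $\eta$ after the start of $X_{2h+1}$. Thus $L_\off$ is unbounded.

The algorithm never delivers a long packet. We claim that it delivers at most $\nu$ short packets per round. Its transmissions last $1/2$ or $\rho/2$, and each simulated period lasts $\rho+\eta$. If only $X_0$ is marked, this gives the claim at once. Otherwise $\alg$ delivers at most $\lfloor\rho\rfloor-1$ packets between $X_0$ and $X_1$, none between two later marked transmissions, and at most $\lfloor\rho\rfloor$ after the last one. The total is at most $2\lfloor\rho\rfloor-1\le\nu$.

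If $\off$ has delivered $n_1$ short and $n_2$ long packets, then $L_\alg\le n_1+1$ and $L_\alg\le\nu(n_2+1)$. Hence $L_\off=n_1+\rho n_2\ge(1+\rho/\nu)L_\alg-1-\rho$.
\end{proof}

Lemmas~\ref{lem:batch} and~\ref{lem:twoupper} give the following theorem.

\begin{theorem}\label{th:two}
On one link with deferred feedback, speed-up $2$ and $k\ge2$ lengths, the optimal relative throughput of a deterministic algorithm is
\[
\min_{1\le j<i\le k}\ \frac{\lfloor2\rho_{i,j}\rfloor-1}{\lfloor2\rho_{i,j}\rfloor-1+\rho_{i,j}} .
\]
\end{theorem}

\section{An algorithm for multi-hop networks}\label{sec:net}

Consider a directed network $(V,E)$. All links can work simultaneously, and each has its own errors. A packet arrives at a source node and has a destination. It may follow any route, and it must cross a link completely before using the next one. Both the algorithm and the offline schedule may reject packets on arrival, and $L_X(t)$ counts the packets that have reached their destinations. An offline schedule is \emph{$B$-bounded} if it never has more than $B$ packets in the network. Each link may read the queue sizes at its two ends.

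\paragraph{Frames.}
Let $\varphi=(1+\sqrt5)/2$, and let the speed-up be $\varphi^3=2+\sqrt5$. For integers $j$ put $c_j=\varphi^j\ell_1$ and $d_j=c_j/\varphi^3$. Fix $J$ with $d_J\ge\ell_k$.

Each link divides time into consecutive \emph{frames} with levels in $\{0,\dots,J\}$, starting at level $0$. A frame of level $j$ lasts $d_j$ and has \emph{capacity} $c_j$. At its start the link selects packets of total length at most $c_j$, and then sends them back to back. The frame \emph{fails} if any of these packets fails. Otherwise it \emph{succeeds}, even if it is empty. The next level is $\min\{j+1,J\}$ after a success and $\max\{j-1,0\}$ after a failure.

The following lemma holds no matter which packets are selected.

\begin{lemma}\label{lem:frames}
The transmissions of $\off$ on a link can be assigned to successful frames of that link so that:
\begin{enumerate}
\item[(i)] the total length assigned to a frame is at most its capacity;
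\item[(ii)] the frame of a transmission ends at most $(J+1)d_J$ after the transmission ends;
\item[(iii)] every instant lies between the end of a transmission and the start of its frame, in either order, for at most $2(J+1)c_J/\ell_1$ transmissions.
\end{enumerate}
\end{lemma}

\begin{proof}
Cut the sequence of frames into \emph{blocks} after every frame that fails or has level $J$. The levels within a block are $i,i+1,\dots,j$ for some $i\le j$. The \emph{group} of a block $(a,b]$ consists of the transmissions of $\off$ that end in it.

Every transmission of the group starts at or after $a-d_{i+1}$. This is clear for the first block. If the preceding frame failed, it contains an error and has level at most $i+1$. If it succeeded, then $i=J$ and $d_{i+1}\ge\ell_k$. Since $d_h+d_{h+1}=d_{h+2}$, the group has total length at most
\[
d_{i+1}+(d_i+\dots+d_j)=d_{j+2}=c_{j-1}.
\]

If the last frame of the block succeeds, assign the group to it. If it fails and $j=0$, the group is empty, as $c_{-1}<\ell_1$. If it fails and $j\ge1$, assign the group to the latest earlier frame that raised the level from $j-1$ to $j$. Steps from $j-1$ to $j$ alternate with steps from $j$ to $j-1$, so no frame receives two groups. This proves (i). The assigned frame ends by the end of the block, which proves (ii).

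An instant counted in (iii) lies in the closure of the group's block, or else the block ends with a failure and the instant lies between the start of the assigned frame and the end of the block. For a fixed final level $j\ge1$, intervals of the latter kind have disjoint interiors. So at most $2(J+1)$ groups are involved, each with at most $c_J/\ell_1$ transmissions.
\end{proof}

\paragraph{Routing.}
The \emph{class} $z$ of a packet consists of its length $\ell(z)$ and its destination. The counter $Q_{v,z}$ is the number of class-$z$ packets at node $v$, and is always $0$ at the destination. A packet counts at the tail of a link until it has crossed successfully. The algorithm has two integer parameters, $\Theta$ and $M$.
\begin{itemize}
\item A class-$z$ packet arriving at its source $v$ is admitted if and only if $Q_{v,z}<M$.
\item At the start of a frame on link $(u,v)$, class $z$ gets the weight $\ell(z)(Q_{u,z}-Q_{v,z}-\Theta)$. Among the multisets of positive-weight classes that fit the capacity, the link takes one of maximum total weight, and selects corresponding packets at $u$.
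\end{itemize}

At most $\Delta=|E|c_J/\ell_1$ packets are selected at any time, where $|E|$ is the number of links. We take $\Theta\ge\Delta$, so there are always enough unselected packets at $u$.

The queues stay bounded. Indeed, consider $Q_{v,z}$ plus the number of selected class-$z$ packets heading for $v$. By induction this sum never exceeds $M+\Delta$. It grows only at an admission, when $Q_{v,z}<M$, or at a selection, when $Q_{v,z}<Q_{u,z}-\Theta\le M$.

\begin{theorem}\label{th:net}
For every network, finite set of lengths, $B$ and $\varepsilon>0$, there are $\Theta$, $M$ and $C$ such that the above algorithm, with deferred feedback and speed-up $2+\sqrt5$, satisfies
\[
L_\alg(t)\ge(1-\varepsilon)L_\off(t)-C
\]
for all arrivals and errors, every $B$-bounded offline schedule and every time $t$.
\end{theorem}

\begin{proof}
Constants hidden in $O(\cdot)$ depend only on the network, the lengths and $B$. For a set $S$ of packets, let $\ell(S)$ be their total length. Let $A$ be the set of packets admitted up to $t$, and let $N$ be the number of successful crossings by the algorithm up to $t$. The counters undergo $Z\le\ell(A)/\ell_1+2N$ unit changes.

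For an arriving packet $p$, let $q_p$ be the minimum of $M$ and its source counter just before the admission decision. Let $F$ be the set of packets delivered by $\off$ up to $t-(J+1)d_J$, so that $\ell(F)\ge L_\off(t)-O(1)$. We may assume that their routes are simple paths, since a packet can wait instead of following a cycle.

The potential $\sum_{v,z}\ell(z)\binom{Q_{v,z}}2$ starts at $0$ and is non-negative. Admitting $p$ raises it by $\ell(p)q_p$. A crossing of $(u,v)$ lowers it by $\ell(z)(Q_{u,z}-Q_{v,z}-1)$. Evaluating these counters at the start of the frame instead causes a total error of $O(Z)$, because each unit change affects at most $\Delta$ selected packets. If $W$ is the total weight of the $N$ crossings, we obtain
\begin{equation}\label{eq:n1}
\sum_{p\in A}\ell(p)q_p\ge W+\ell_1(\Theta-1)N-O(Z).
\end{equation}

Every frame has maximum weight. By parts (i) and (ii) of Lemma~\ref{lem:frames}, $W$ is therefore at least the sum of $\ell(z)(Q_{u,z}-Q_{v,z}-\Theta)$ over all hops that $\off$ makes with packets of $F$, each evaluated at the start of its assigned frame. By part (iii), evaluating each term at the end of the hop instead causes a total error of $O(Z)$.

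Along the route of $p\in F$, the differences $Q_{u,z}-Q_{v,z}$ now telescope. Their sum is at least $q_p$ minus the number of unit changes while $\off$ holds $p$. As $\off$ is $B$-bounded, these losses also add up to $O(Z)$. Each route has fewer than $|V|$ hops, so
\begin{equation}\label{eq:n2}
W\ge\sum_{p\in F}\ell(p)q_p-\Theta|V|\,\ell(F)-O(Z).
\end{equation}

Choose $\Theta$ so large that $\ell_1(\Theta-1)N$ absorbs the $O(N)$ part of the errors in (\ref{eq:n1}) and (\ref{eq:n2}). This choice does not depend on $M$, and gives
\[
\sum_{p\in A}\ell(p)q_p\ge\sum_{p\in F}\ell(p)q_p-\Theta|V|\,\ell(F)-O(\ell(A)).
\]
Every packet with $q_p<M$ is admitted, so $\sum_{p\in A}\ell(p)(M-q_p)\ge\sum_{p\in F}\ell(p)(M-q_p)$. Adding the last two inequalities yields
\[
\bigl(M+O(1)\bigr)\ell(A)\ge\bigl(M-\Theta|V|\bigr)\ell(F).
\]
For large $M$ we get $\ell(A)\ge(1-\varepsilon)\ell(F)$. Since the queues are bounded, $\ell(A)-L_\alg(t)$ is bounded by a constant.
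\end{proof}

For speed-up below $\psi^5$, no deterministic algorithm gives this guarantee for all lengths, $B$ and $\varepsilon$, even on one link. This follows from Theorem~\ref{th:lower}, with rejected packets treated as remaining in the queue.

\section{Conclusions}

Instantaneous error detection is not needed to match the offline throughput under unrestricted jamming. One bit of feedback at the end of each transmission is enough, given a speed-up that depends neither on the packet lengths nor on the number of parallel links.

The least such speed-up lies between $4.079$ and $4.383$, and for networks with bounded offline buffers between $4.079$ and $4.237$. Closing these gaps remains open. It would also be interesting to find the optimal relative throughput for speed-ups between $2$ and these thresholds, and to learn how much speed randomization saves against an oblivious adversary when feedback is deferred.

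\end{document}
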